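\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\square$\par}
\begin{document}

\begin{center}
{\large\bf Which mappings are strongly monotone\\ with respect to a strongly monotone mapping?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Kazmi's convergence theorem for the split general quasi-variational inequality problem requires each operator $f$ to be strongly monotone with respect to a Lipschitz, strongly monotone mapping, which we call a kernel of $f$. We ask which $f$ have a kernel or, equivalently, are compositions of two Lipschitz, strongly monotone mappings. A matrix has one exactly when it has no eigenvalue in $(-\infty,0]$. We give a criterion for nonlinear mappings, and we prove two sharp theorems showing that the nonlinear form of the eigenvalue condition is insufficient in every dimension greater than one. First, for an equivalent norm on a Hilbert space, all Lipschitz, strongly accretive mappings have kernels if and only if the norm comes from an inner product. Second, all bi-Lipschitz, $a$-hypomonotone, $b$-cohypomonotone mappings that turn chords through at most an angle $\theta<\pi$ have kernels if and only if $ab<1$ or $\theta\le\pi/2$.

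\medskip
\noindent{\bf Keywords:} Split general quasi-variational inequality problem, monotone pair, composition of monotone mappings, accretive mapping, characterization of inner product spaces.

\bigskip
\noindent{\bf 1. Introduction}

\medskip
The letters $H,H_1,H_2$ denote real Hilbert spaces, and $I$ is the identity. We write $\Delta x=x-\bar x$ and $\Delta f=f(x)-f(\bar x)$. An inequality containing $\Delta$ is understood to hold for all $x,\bar x$.

Given a closed convex set $C\subseteq H$ and $f:H\to H$, the {\it variational inequality problem} [1] seeks $x^*\in C$ with
$$\ip{f(x^*)}{x-x^*}\ge0,\quad\forall x\in C.\eqno(1.1)$$
Bensoussan, Goursat and Lions [2] let $C$ depend on the unknown. Noor [3] placed the constraint on the image of the unknown under a second mapping $g$. Censor, Gibali and Reich [4] coupled two problems through a bounded linear operator $A:H_1\to H_2$.

Kazmi [5] combined these extensions in the {\it split general quasi-variational inequality problem} (in short, SpGQVIP): find $x_1^*\in H_1$ such that, with $x_2^*=Ax_1^*$ and for $i=1,2$,
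$$g_i(x_i^*)\in C_i(x_i^*),\qquad \ip{f_i(x_i^*)}{x_i-g_i(x_i^*)}\ge0,\quad\forall x_i\in C_i(x_i^*).\eqno(1.2)$$
His convergence result [5, Theorem 3.1] assumes that $f_i$ is $\beta_i$-Lipschitz, that $g_i$ is $\delta_i$-Lipschitz, and that
$$\ip{\Delta g_i}{\Delta x}\ge(1+\sigma_i)\|\Delta x\|^2,\qquad \ip{\Delta f_i}{\Delta g_i}\ge\alpha_i\|\Delta x\|^2,\eqno(1.3)$$
with $\sigma_i,\alpha_i>0$. It also imposes conditions on the step sizes. These force $f_1$ itself to be strongly monotone, but they do not restrict $f_2$ (Proposition 2.2). The range of operators covered in the second space is therefore decided by (1.3) alone. Since $g_i$ may be multiplied by a large constant, we are led to the following problem.

\medskip
\noindent{\it Given a Lipschitz mapping $f:H\to H$, decide whether there are a Lipschitz mapping $g:H\to H$ and $c>0$ such that}
$$\ip{\Delta g}{\Delta x}\ge c\|\Delta x\|^2,\qquad \ip{\Delta g}{\Delta f}\ge c\|\Delta x\|^2.\eqno(1.4)$$
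We call such a $g$ a {\it kernel} of $f$. Some special cases indicate the scope of the problem.

The choice $g=I$ works exactly when $f$ is strongly monotone.

A self-adjoint linear kernel exists exactly when $f$ is strongly monotone for an equivalent inner product.

If $f$ is a matrix, a kernel exists exactly when $f$ has no eigenvalue in $(-\infty,0]$. This is the description of products of two accretive matrices that goes back to Ballantine and Johnson [6].

The eigenvalue condition has a natural nonlinear form. If $g$ is a kernel, then pairing $s\Delta x+t\Delta f$ with $\Delta g$ gives, for some $c>0$,
$$\|s\Delta x+t\Delta f\|\ge c(s+t)\|\Delta x\|,\quad\forall s,t\ge0.\eqno(1.5)$$
We call (1.5) the {\it two-point condition}. One might expect it to be sufficient, as it is for linear $f$.

The second inequality in (1.4) is strong monotonicity of the pair $(f,g)$ in the sense of Adly, Cojocaru and Le [7]. The word kernel is borrowed from warped resolvents [8]. Le, Mazgouri and Th\'era [9] describe the construction of a partner $g$ as open in general, and carry it out for singular matrices and near points of invertible derivative. They do not require $g$ to be monotone. That requirement is the substance of our problem, since otherwise $g=f$ serves for every bi-Lipschitz $f$. Giselsson and Moursi [10] and Qu, Wu and Chaffey [11] study compositions whose factors are given. We know of no earlier nonlinear counterpart of [6].

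In this paper we show that $f$ has a kernel exactly when (1.5) extends from pairs of points to all finite networks (Theorem 3.1). Our main results, Theorems 3.2 and 3.3, show that pairs do not suffice, and determine exactly where sufficiency ends for two standard families of mappings. Theorem 3.1 is a duality argument, similar to the one relating expansive motions and stresses in [12]. The main results rest on Lemma 2.1. It takes rank-one connected layers from convex integration [13], and it takes from Burago and Kleiner [14] and McMullen [15] the idea of forcing a Lipschitz mapping to stretch more and more on nested scales.

\bigskip
\noindent{\bf 2. Kernels and test mappings}

\head{Definition 2.1.} Let $|\cdot|$ be an equivalent norm on $H$. A mapping $f:H\to H$ is called
\begin{enumerate}
\item[(i)] {\it strongly accretive} for $|\cdot|$ if, for some $c>0$, we have $|\Delta x+t\Delta f|\ge(1+ct)|\Delta x|$ for all $t\ge0$;
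\item[(ii)] {\it of type} $(a,b,\theta)$, where $a,b>0$ and $0<\theta<\pi$, if $\|\Delta f\|/\|\Delta x\|$ is bounded away from $0$ and $\infty$, and
$$\ip{\Delta f}{\Delta x}\ge\max\big\{-a\|\Delta x\|^2,\ -b\|\Delta f\|^2,\ \cos\theta\,\|\Delta f\|\|\Delta x\|\big\}.$$
\end{enumerate}
The three bounds in (ii) say that $f$ is $a$-hypomonotone, is $b$-cohypomonotone, and turns no chord through more than $\theta$. Both kinds of mapping satisfy (1.5). For (ii), this follows from $\|s\Delta x+t\Delta f\|\ge\cos(\theta/2)(s\|\Delta x\|+t\|\Delta f\|)$.

The next proposition is essentially known, and we prove it for completeness.

\head{Proposition 2.1.} {\it
\begin{enumerate}
\item[(i)] A Lipschitz mapping has a kernel if and only if it is a composition of two Lipschitz, strongly monotone mappings. It is then bijective.
\item[(ii)] A bounded linear $f$ has a kernel if and only if it satisfies (1.5), and if and only if $f+tI$ is invertible for all $t\ge0$.
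\end{enumerate}}

\noindent{\bf Proof.} (i) A Lipschitz, strongly monotone $g:H\to H$ is a bijection with Lipschitz inverse [16]. For such a $g$, the second inequality in (1.4) holds for some $c>0$ exactly when $f\circ g^{-1}$ is strongly monotone.

(ii) A kernel gives (1.5), and (1.5) gives invertibility by the method of continuity along the segment from $I$ to $f+tI$. Suppose that the spectrum of $f$ misses $(-\infty,0]$. The principal square root $R$ of $f$ is a real operator with spectrum in the open right half-plane. Hence $B=\int_0^\infty e^{-tR^*}e^{-tR}\,dt$ satisfies $R^*B+BR=I$. For $g=BR$ we get $\ip{gz}{z}=\frac12\|z\|^2$ and $\ip{gz}{fz}=\frac12\|Rz\|^2$. \qed

\medskip
The conditions on the step size $\rho_1$ in [5, Theorem 3.1] read
$$\delta_1^2-2\rho_1\alpha_1+\rho_1^2\beta_1^2<k_1^2<\delta_1^2,\qquad k_1=\frac{\sqrt{2\sigma_1+1}}{1+2\theta_2}-\nu_1.\eqno(2.1)$$
Here $\theta_2>0$ is computed from the data in $H_2$, and $\nu_1>0$ is a Lipschitz constant, uniform in $z$, for the projection of $z$ onto $C_1(x)$ as a function of $x$. The proof in [5] needs $k_1>0$, and we count this among its hypotheses.

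\head{Proposition 2.2.} {\it In every instance of SpGQVIP covered by [5, Theorem 3.1], $f_1$ is strongly monotone. A Lipschitz mapping occurs as $f_2$ in such an instance if and only if it has a kernel.}

\head{Proof.} By (1.3) and (2.1), $\|\Delta g_1-\rho_1\Delta f_1\|\le k_1\|\Delta x\|$ and $k_1<1+\sigma_1$. Therefore $\rho_1\ip{\Delta f_1}{\Delta x}\ge(1+\sigma_1-k_1)\|\Delta x\|^2$.

By (1.3), $g_2$ is a kernel of $f_2$. Conversely, let $f_2$ have a kernel, let $g_2$ be a large multiple of it, and let $x^*$ be the zero of $f_2$. Take $H_1=H_2$, $A=I$, $C_i(x)=H_i$, $g_1=2I$ and $f_1(x)=x-x^*$. Then $x^*$ solves (1.2). Moreover (2.1) holds with $(\alpha_1,\beta_1,\delta_1,\sigma_1,\rho_1)=(2,1,2,1,2)$ once $\nu_1$ is so small that $k_1>0$. The other step sizes may be taken equal to $1$. \qed

\medskip
Here is an elementary mapping that satisfies (1.5) and has no kernel.

\head{Example 2.1.} Let $e_j\in\mathbb R^2$ be the unit vector at angle $j\pi/3$, $j\in\mathbb Z_6$. Let $f$ be linear on each of the six sectors between these vectors, with $f(e_j)=e_j$ for even $j$ and $f(e_j)=e_j/200$ for odd $j$. For $s,t\ge0$ with $s+t=1$, the mapping $sI+tf$ sends each sector onto itself and has a uniformly Lipschitz inverse. So (1.5) holds.

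Suppose that $g$ is a kernel with $g(0)=0$. For $u,v>0$, put
$$p(u)=\sum_{j\ \rm even}\ip{g(ue_j)}{e_j},\qquad q(v)=\sum_{j\ \rm odd}\ip{g(ve_j)}{e_j}.$$
Since $e_{j-1}+e_{j+1}=e_j$,
$$\sum_{j\ \rm even}\ \sum_{l=j\pm1}\ip{g(ue_j)-g(ve_l)}{se_j-te_l}=(2s-t)p(u)+(2t-s)q(v).$$
By (1.4), this is nonnegative for $(s,t)=(u,v)$ and for $(s,t)=(u,v/200)$. The first choice gives $q(4u)\ge\frac27p(u)$, and the second gives $p(v/50)\ge\frac27q(v)$. Thus replacing $u$ by $4u/50$ multiplies the positive quantity $p(u)/u$ by at least $50/49$. This is impossible for a Lipschitz $g$.

\medskip
To reach the sharp results we need more flexible test mappings. We write $[T,T']$ for the segment joining two operators.

\head{Lemma 2.1.} {\it Let $E\subseteq H$ be a two-dimensional subspace. Let $\mathcal U$ be a bounded open set of bounded linear operators on $H$. Consider a rooted tree in which each vertex has a finite, positive number of children. Suppose that each vertex $w$ carries an operator $T_w$ with $T_wE\subseteq E$, and that each child $w'$ of $w$ carries a unit vector $e_{w'}\in E$ with $T_{w'}e_{w'}=T_we_{w'}$. Assume that, for each such pair $w,w'$,
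$$I+s(T-I)\in\mathcal U\quad\text{whenever } 0\le s<1\text{ and }T\in[T_w,T_{w'}].\eqno(2.2)$$
Then there is a $C^\infty$ mapping $f:H\to H$, with $Df(x)\in\mathcal U$ for all $x$, that has the following property. If $f$ has a kernel, then there are $c>0$ and a bounded family of linear operators $G_w:E\to E$ such that, for all $z\in E$,
$$\ip{G_wz}{z}\ge c\|z\|^2,\qquad\ip{G_wz}{T_wz}\ge c\|z\|^2,\qquad G_{w'}e_{w'}=G_we_{w'}.\eqno(2.3)$$}

\noindent{\bf Proof.} Let $\mathbb B$ be the open unit ball. Call a $C^\infty$ mapping $\phi:H\to H$ {\it admissible} if $\phi(E)\subseteq E$, $\phi=I$ outside $\mathbb B$, and $D\phi\in\mathcal U$ everywhere. Say that $\phi$ has {\it slope} $T$ on a set if $D\phi=T$ on a neighbourhood of that set in $H$.

The letter $h$ denotes an arbitrary $1$-Lipschitz mapping $E\to E$. It is differentiable almost everywhere, and we write $[h]_\Omega$ for the mean of $Dh$ over $\Omega\subseteq E$. Deleting a fraction $\delta$ of the area of $\Omega$ changes $[h]_\Omega$ by at most $2\delta$.

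For any $r,\delta>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$ with
$$\chi=1\text{ near }0,\qquad \chi=0\text{ on }[r/2,\infty),\qquad t|\chi'(t)|\le\delta;\eqno(2.4)$$
one takes a slowly varying function of $\log t$.

\smallskip
{\it Step 1: one insertion.} Let an admissible $\phi$ have slope $T$ on a nonempty relatively open set $\Omega\subseteq E\cap\mathbb B$. Let $T'E\subseteq E$, let $T'e=Te$ for a unit vector $e\in E$, and let $[T,T']\subset\mathcal U$. Given $\varepsilon\in(0,1)$, we construct a compact $K\subset\Omega$, a nonempty relatively open $\Omega'\subset K$ and an admissible $\phi'$ such that:
\begin{enumerate}
\item[(a)] $K$ occupies at most a fraction $\varepsilon$ of $\Omega$, and $\phi'=\phi$ near each point of $E\setminus K$;
\item[(b)] $\phi'$ has slope $T'$ on $\Omega'$;
\item[(c)] $\|([h]_{\Omega'}-[h]_\Omega)e\|\le\varepsilon$ for every $h$.
\end{enumerate}

Choose finitely many disjoint closed squares in $\Omega$, of common side $\ell$ and with a side parallel to $e$, that cover all but a fraction $\varepsilon/4$ of $\Omega$. Cut each square into $m\ge4/\varepsilon$ equal strips parallel to $e$. Let $S=[y,y+\ell e]$ run over the midlines of these strips.

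Integrating along lines parallel to $e$, we see that the mean of $Dh\,e$ over any rectangle with midline $S$ and width at most $\ell/m$ is within $1/m$ of $(h(y+\ell e)-h(y))/\ell$. Hence (c) holds, with error at most $\varepsilon/2+2/m$, whenever $\Omega'$ is the union of open rectangles with these midlines and a common width at most $\ell/m$.

Let $Q$ be the orthogonal projection of $H$ onto $e^\perp$. Let $\zeta:\mathbb R\to\mathbb R$ be smooth, satisfy $0\le\zeta'\le1$, and vanish exactly on $[0,\ell]$. Put
$$d_S(x)=\big(\|Q(x-y)\|^2+\zeta(\ip{x-y}{e})^2\big)^{1/2}.$$
This function is $1$-Lipschitz, is smooth where it is positive, and vanishes exactly on $S$. Fix $r$ so small that the sets $\{d_S\le r\}$ are disjoint and lie in the part of $\mathbb B$ where $D\phi=T$. We also require that their union meet $E$ in a set $K\subset\Omega$ of relative area at most $\varepsilon$. With $\chi$ as in (2.4), define
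$$\phi'(x)=\phi(x)+\sum_S\chi(d_S(x))\,(T'-T)(x-y).$$
Since $(T'-T)e=0$, we have $\|(T'-T)(x-y)\|\le\|T'-T\|\,d_S(x)$. So on $\{d_S\le r\}$ the derivative $D\phi'$ is within $\delta\|T'-T\|$ of $T+\chi(d_S)(T'-T)$. The segment $[T,T']$ is compact, so $\phi'$ is admissible for small $\delta$, and (a) holds. Finally, (b) holds if the rectangles forming $\Omega'$ are thin enough.

\smallskip
{\it Step 2: a tree of depth $n$.} Fix $n\ge2$ and put $T_w^n=I+(1-1/n)(T_w-I)$. Let $o$ be the root. By (2.2), the mapping $x\mapsto x+\chi(\|x\|)(T_o^n-I)x$ is admissible for a suitable $\chi$. It has slope $T_o^n$ on a small disc $\Omega_o^n\subset E$.

Treat the vertices of depth less than $n$, level by level. If $w$ has children $w_1,\dots,w_m$, apply Step 1 successively $m$ times with $\varepsilon=1/((2m+1)n)$. The $j$th application uses
$$T=T_w^n,\quad T'=T_{w_j}^n,\quad e=e_{w_j},\quad\Omega=\Omega_w^n\setminus(K_1\cup\dots\cup K_{j-1}).$$
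It produces $K_j$ and $\Omega_{w_j}^n\subset K_j$. The sets belonging to one level are disjoint, and later insertions affect $\Omega_w^n$ only inside $K_1\cup\dots\cup K_m$. We end with an admissible $\phi_n$ for which
$$D\phi_n=T_w^n\text{ on }\Omega_w^n,\text{ except on a fraction at most $1/n$ of its area},\eqno(2.5)$$
$$\|([h]_{\Omega_{w'}^n}-[h]_{\Omega_w^n})e_{w'}\|\le1/n.\eqno(2.6)$$

{\it Step 3: passage to the limit.} Fix a unit vector $e_0\in E$ and put
$$f(x)=x+\sum_{n\ge2}(\phi_n-I)(x-3ne_0).$$
The summands are supported in separated balls. So $f$ is smooth, $f(E)\subseteq E$, and $Df\in\mathcal U$ everywhere.

Suppose that $f$ has a kernel $g$, scaled to be $1$-Lipschitz. Let $h$ be $g|_E$ followed by the orthogonal projection onto $E$. Since $f(E)\subseteq E$, the inequalities (1.4) hold on $E$ with $h$ in place of $g$. Thus, almost everywhere on $E$,
$$\ip{Dh\,z}{z}\ge c\|z\|^2,\qquad\ip{Dh\,z}{Df\,z}\ge c\|z\|^2,\quad\forall z\in E.$$
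Let $G_w^n$ be the mean of $Dh$ over $\Omega_w^n+3ne_0$, so that $\|G_w^n\|\le1$. By (2.5) and (2.6), these operators satisfy (2.3) up to errors that tend to $0$ as $n\to\infty$. The tree is countable, so along a diagonal subsequence all the $G_w^n$ converge. The limits satisfy (2.3). \qed

\medskip
For a norm $|\cdot|$, write $u\perp_Bv$ (Birkhoff orthogonality) if $|u+tv|\ge|u|$ for all real $t$. The next lemma is in the spirit of the classical characterizations collected in [17].

\head{Lemma 2.2.} {\it Let $E$ be a Euclidean plane, and let $|\cdot|$ be a second norm on $E$ that does not come from an inner product. There are $\eta>0$ and pairs $u_j\perp_Bv_j$, $1\le j\le4$, with $\|u_j\|=\|v_j\|=1$, such that every linear $G:E\to E$ satisfies
$$\max_j|\ip{Gu_j}{v_j}|\ge\eta\|G\|,\qquad\max_j|\ip{Gv_j}{u_j}|\ge\eta\|G\|.\eqno(2.7)$$}

\noindent{\bf Proof.} The second inequality is the first applied to $G^*$. The operators on $E$ form a four-dimensional space. It therefore suffices to show that $G=0$ whenever $\ip{Gu}{v}=0$ for all $u\perp_Bv$.

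Given such a $G$, let $Z$ be $G$ followed by a rotation through $\pi/2$. Each $u\ne0$ has some $v\ne0$ with $u\perp_Bv$, and $Zu$ is a multiple of $v$. Hence $|(I+tZ)u|\ge|u|$ for all $t$ and $u$. Iterating gives $|e^{tZ}u|\ge|u|$ for all real $t$, so the operators $e^{tZ}$ are isometries of $|\cdot|$. A nonzero operator on the plane that generates a bounded group has nonzero imaginary eigenvalues, and its nonzero orbits are centred ellipses. If $G\ne0$, the unit circle of $|\cdot|$ would be such an ellipse, contrary to assumption. \qed

\bigskip
\noindent{\bf 3. Results}

\medskip
We begin with the criterion.

\head{Theorem 3.1.} {\it A Lipschitz mapping $f:H\to H$ has a kernel if and only if there is $c>0$ with the following property. Whenever distinct points $x_1,\dots,x_m$, numbers $s_{ij}=s_{ji}\ge0$, $t_{ij}=t_{ji}\ge0$ and vectors $z_{ij}=-z_{ji}$ satisfy
$$\sum_j\big[s_{ij}(x_i-x_j)+t_{ij}(f(x_i)-f(x_j))\big]=\sum_jz_{ij},\quad 1\le i\le m,\eqno(3.1)$$
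we have
$$\sum_{i<j}\|z_{ij}\|\,\|x_i-x_j\|\ge c\sum_{i<j}(s_{ij}+t_{ij})\|x_i-x_j\|^2.\eqno(3.2)$$
For $m=2$ this property is (1.5).}

\head{Proof.} If $g$ is a $1$-Lipschitz kernel, pair (3.1) with $g(x_i)$ and sum over $i$. This gives (3.2).

Conversely, fix the points $x_i$. Give the tuples $\mathbf g=(g_1,\dots,g_m)\in H^m$ with $g_1=0$ the norm $\max_{i<j}\|g_i-g_j\|/\|x_i-x_j\|$. Let $\Sigma$ be the simplex of weights $(s,t)$ for which the sum on the right of (3.2) equals $1$. For $(s,t)\in\Sigma$, put
$$\Lambda_{s,t}(\mathbf g)=\sum_{i<j}\ip{g_i-g_j}{s_{ij}(x_i-x_j)+t_{ij}(f(x_i)-f(x_j))}.$$
The difference quotients embed our space isometrically in a finite product of copies of $H$ with the maximum norm. By the Hahn--Banach theorem, there are $z_{ij}$ with
$$\Lambda_{s,t}(\mathbf g)=\sum_{i<j}\ip{g_i-g_j}{z_{ij}},\qquad\sum_{i<j}\|z_{ij}\|\,\|x_i-x_j\|=\|\Lambda_{s,t}\|.$$
The first identity is unchanged when a constant is added to all the $g_i$, so it is equivalent to (3.1). Thus $\|\Lambda_{s,t}\|\ge c$ on $\Sigma$.

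The unit ball is convex and weakly compact. By the minimax theorem, it contains a $\mathbf g$ with $\Lambda_{s,t}(\mathbf g)\ge c$ for all $(s,t)\in\Sigma$. At the vertices of $\Sigma$, this is (1.4) on $\{x_1,\dots,x_m\}$.

Finally, the mappings $g$ with $\|g(x)\|\le\|x\|$ for all $x$ form a compact set under pointwise weak convergence. For each pair of points, (1.4) and $\|\Delta g\|\le\|\Delta x\|$ are closed conditions. Taking $x_1=0$ above, we can meet any finite number of them, and hence all of them. \qed

\medskip
By Proposition 2.1, a bounded {\it linear} operator that is strongly accretive for some equivalent norm always has a kernel. For nonlinear mappings this property singles out inner products.

\head{Theorem 3.2.} {\it For an equivalent norm $|\cdot|$ on $H$, the following are equivalent:
\begin{enumerate}
\item[(i)] $|\cdot|$ comes from an inner product;
\item[(ii)] every Lipschitz mapping that is strongly accretive for $|\cdot|$ has a kernel;
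\item[(iii)] $I-N$ has a kernel for every $C^\infty$ mapping $N:H\to H$ with $|\Delta N|\le k|\Delta x|$ for some $k<1$.
\end{enumerate}}

\noindent{\bf Proof.} Suppose that $|x|^2=\ip{Bx}{x}$ with $B$ self-adjoint. Differentiating the inequality in Definition 2.1(i) at $t=0$ shows that $B$ is a kernel. So (i) implies (ii). In (iii), $I-N$ is strongly accretive with $c=1-k$, so (ii) implies (iii).

Now suppose that (i) fails. The parallelogram law then fails on some plane $E\subseteq H$. Take $u_j,v_j,\eta$ from Lemma 2.2. Since $u_j\perp_Bv_j$, the Hahn--Banach theorem gives a projection $P_j$ of $H$ onto $\mathbb Ru_j$ with $P_jv_j=0$ and $|P_j|=1$. Choose $\mu\in(0,1)$ so small that
$$\kappa:=\frac{\eta^2(1-\mu)^2}{4\mu}>1.$$
Put $k=1-\mu^2$ and $S_j=I-kP_j$. Then $S_ju_j=\mu^2u_j$ and $S_jv_j=v_j$.

We form a tree whose root carries $I$ by repeating the pattern
$$I\ \xrightarrow{\ v_j\ }\ S_j\ \xrightarrow{\ u_j\ }\ \mu^2I\ \xrightarrow{\ u_l\ }\ S_l\ \xrightarrow{\ v_l\ }\ I,\qquad 1\le j,l\le4.$$
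Thus a vertex carrying $I$ or $\mu^2I$ has four children, and every other vertex has one. The label of an arrow is the vector $e_{w'}$, on which the two operators agree. All these operators satisfy $|I-T|\le k$, so (2.2) holds for $\mathcal U=\{T:|I-T|<k\}$.

Let $f$ be given by Lemma 2.1. Then $N=I-f$ is smooth and $|\Delta N|\le k|\Delta x|$. Suppose that $f$ has a kernel, and let $G_w$ be as in (2.3).

Consider a vertex carrying $S_j$, with associated operator $G$. Write
$$p=\ip{Gu_j}{u_j},\quad q=\ip{Gv_j}{v_j},\quad r=\ip{Gu_j}{v_j},\quad r'=\ip{Gv_j}{u_j}.$$
The quadratic forms $\ip{Gz}{z}$ and $\ip{Gz}{S_jz}$ are positive. Their discriminants in the basis $u_j,v_j$ give
$$|r+r'|\le2\sqrt{pq},\qquad|r+\mu^2r'|\le2\mu\sqrt{pq}.$$
Eliminating $r$ and $r'$ in turn, we obtain
$$|r'|\le\frac{2}{1-\mu}\sqrt{pq},\qquad|r|\le\frac{2\mu}{1-\mu}\sqrt{pq}.\eqno(3.3)$$

Start at a vertex carrying $I$, with associated operator $G_0$. By (2.7), choose $j$ with $|\ip{G_0v_j}{u_j}|\ge\eta\|G_0\|$. Let $G_1,G_2$ belong to the next two vertices on branch $j$. Since $G_1v_j=G_0v_j$, the operator $G_1$ has $|r'|\ge\eta\|G_0\|$ and $q\le\|G_0\|$. Since $G_2u_j=G_1u_j$, the first inequality in (3.3) gives
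$$\|G_2\|\ge p\ge\frac{\eta^2(1-\mu)^2}{4}\|G_0\|=\kappa\mu\|G_0\|.$$
Next choose $l$ with $|\ip{G_2u_l}{v_l}|\ge\eta\|G_2\|$. Let $G_3,G_4$ belong to the next two vertices on branch $l$. The operator $G_3$ has $|r|\ge\eta\|G_2\|$ and $p\le\|G_2\|$, and $G_4v_l=G_3v_l$. The second inequality in (3.3) gives
$$\|G_4\|\ge q\ge\frac{\eta^2(1-\mu)^2}{4\mu^2}\|G_2\|=\frac\kappa\mu\|G_2\|.$$
We have reached another vertex carrying $I$, and $\|G_4\|\ge\kappa^2\|G_0\|>0$. Repeating the argument contradicts the boundedness of the family $G_w$. Hence $I-N$ has no kernel, and (iii) fails. \qed

\medskip
The next theorem gives the exact threshold for the mappings of Definition 2.1(ii). It shows that on these classes arbitrary nonlinear kernels achieve no more than the elementary ones $I+tf$.

\head{Theorem 3.3.} {\it Let $\dim H\ge2$, $a,b>0$ and $0<\theta<\pi$. Every mapping of type $(a,b,\theta)$ on $H$ has a kernel if and only if
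$$ab<1\quad\text{or}\quad\theta\le\pi/2.\eqno(3.4)$$
When (3.4) holds, $I+tf$ is a kernel for some $t>0$ depending only on $a,b,\theta$. When it fails, some $C^\infty$ diffeomorphism of type $(a,b,\theta)$ has no kernel.}

\head{Proof.} If $ab<1$, take $b<t<1/a$ and $g=I+tf$. Then
$$\ip{\Delta g}{\Delta x}\ge(1-ta)\|\Delta x\|^2,\qquad\ip{\Delta g}{\Delta f}\ge(t-b)\|\Delta f\|^2.$$
If $\theta\le\pi/2$, then $f$ is monotone and $I+f$ is a kernel.

Let $ab\ge1$ and $\theta>\pi/2$. It suffices to find a counterexample $f$ of type $(1,1,\theta)$ on a plane $E\subseteq H$. Indeed, $a(f\oplus I_{E^\perp})$ is then of type $(a,b,\theta)$, and the orthogonal compression to $E$ of any kernel of it would be a kernel of $f$.

Choose $\omega\in(\pi-\theta,\pi/2)$, and define $\lambda>1$ by
$$(\lambda^{1/2}+\lambda^{-1/2})\cos\omega=2.\eqno(3.5)$$
For $j\ge0$, let $e_j\in E$ be the unit vector at angle $j\omega$. Put $\lambda_j=\lambda$ for even $j$ and $\lambda_j=1/\lambda$ for odd $j$. Define $T_j$ by
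$$T_je_j=\lambda_je_j,\qquad T_je_{j+1}=\lambda_{j+1}e_{j+1}.$$
Our tree is the path $0,1,2,\dots$. The operators $T_{j-1}$ and $T_j$ agree on $e_j$.

Let $\mathcal U$ consist of the invertible operators $S$ on $E$ such that $\|S\|$ and $\|S^{-1}\|$ are less than a large constant, $I+S$ and $I+S^{-1}$ have positive definite symmetric parts, and the angle between $z$ and $Sz$ is less than $\theta$ for all $z\ne0$. This set is open and contains $I$.

We verify (2.2). In an orthonormal basis beginning with $e_j$, the operators $T_{j-1}$ and $T_j$ are upper triangular. Both have diagonal $(\lambda_j,1/\lambda_j)$, and their corner entries are $\pm\tau$, where $\tau=(\lambda-1/\lambda)\cot\omega$. By (3.5),
$$\tau^2=4(1+\lambda)(1+1/\lambda).$$
Let $S=I+s(T-I)$ with $0<s<1$ and $T\in[T_{j-1},T_j]$. Its diagonal entries are $\xi=1-s+s\lambda_j$ and $\xi'=1-s+s/\lambda_j$. Its corner entry $\tau'$ satisfies $|\tau'|\le s\tau=|\xi-\xi'|\cot\omega$. We have $\xi\xi'\ge1$, $1+\xi>s(1+\lambda_j)$ and $1+\xi'>s(1+1/\lambda_j)$. Therefore
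$$\tau'^2<4(1+\xi)(1+\xi')\le4\xi\xi'(1+\xi)(1+\xi').$$
The two upper bounds for $\tau'^2$ are the positivity conditions for $I+S$ and $I+S^{-1}$, respectively.

The eigenlines of $S$ meet at an angle in $[\omega,\pi/2]$, and the eigenvalues are positive. So $z$ and $Sz$ lie in a common sector between the eigenlines, and the angle between them is at most $\pi-\omega<\theta$. The norms of $S$ and $S^{-1}$ are uniformly bounded. This proves (2.2).

Let $f:E\to E$ be given by Lemma 2.1. We check that it is of type $(1,1,\theta)$. Hadamard's theorem [18] states that a $C^1$ self-mapping of $\mathbb R^n$ whose derivatives have inverses of norm at most $M$ is a diffeomorphism with $M$-Lipschitz inverse. Thus $f$ is a bi-Lipschitz diffeomorphism. Integrating derivatives along segments shows that $I+f$ and $I+f^{-1}$ are monotone, which gives the first two bounds in Definition 2.1(ii).

Since $\theta>\pi/2$, nonzero vectors $z,z'$ make an angle at most $\theta$ exactly when $\|z+tz'\|\ge\sin\theta\,\|z\|$ for all $t\ge0$. Applying Hadamard's theorem to $I+tf$, we get $\|\Delta x+t\Delta f\|\ge\sin\theta\,\|\Delta x\|$. This gives the third bound.

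Suppose that $f$ has a kernel, and let $G_j$ be as in (2.3). Put
$$p_j=\ip{G_je_j}{e_j},\quad r_j=\ip{G_je_j}{e_{j+1}},\quad V_j=2\lambda_j^{-1/2}p_j-(1+\lambda_j^{-1})r_j.$$
The sequence $V_j$ is bounded. Since $G_je_{j+1}=G_{j+1}e_{j+1}$ and $e_j+e_{j+2}=2\cos\omega\,e_{j+1}$, we have $\ip{G_je_{j+1}}{e_{j+1}}=p_{j+1}$ and
$$r_j':=\ip{G_je_{j+1}}{e_j}=2\cos\omega\,p_{j+1}-r_{j+1}.$$
Take $z=\lambda_j^{-1/4}e_j-\lambda_j^{1/4}e_{j+1}$ and $z'=\lambda_j^{-3/4}e_j-\lambda_j^{3/4}e_{j+1}$. Then
\begin{align*}
\ip{G_jz}{z}&=\lambda_j^{-1/2}p_j+\lambda_j^{1/2}p_{j+1}-r_j-r_j',\\
\ip{G_jz'}{T_jz'}&=\lambda_j^{-1/2}p_j+\lambda_j^{1/2}p_{j+1}-\lambda_j^{-1}r_j-\lambda_jr_j'.
\end{align*}
By (3.5), $(1+\lambda_j)\cos\omega=2\lambda_j^{1/2}$. The sum of the two right-hand sides is therefore exactly $V_j-V_{j+1}$. Now (2.3) gives
$$V_j-V_{j+1}\ge c\|z\|^2=c\,(\lambda^{1/2}+\lambda^{-1/2}-2\cos\omega)>0$$
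for every $j$. This contradicts the boundedness of $V_j$. \qed

\medskip
Taking $H=\mathbb R^n$ with the $\ell_p$ norm in Theorem 3.2, and using Proposition 2.1, we obtain the following.

\head{Corollary 3.1.} {\it Let $n\ge2$, $1\le p\le\infty$ and $p\ne2$. There is a smooth strict contraction $N$ of $\ell_p^n$ such that $I-N$ is not a composition of two Lipschitz, strongly monotone mappings, although each of its derivatives is such a composition.}

\medskip
Taking $a=b=1$ in Theorem 3.3, and using Proposition 2.2, we find the exact reach of Kazmi's theorem in terms of angles.

\head{Corollary 3.2.} {\it Let $\dim H_2\ge2$. Every bi-Lipschitz mapping of $H_2$ that turns chords through at most $\pi/2$ occurs as $f_2$ in an instance of SpGQVIP covered by [5, Theorem 3.1]. For each $\varepsilon>0$, some smooth bi-Lipschitz diffeomorphism of $H_2$ turns chords through at most $\pi/2+\varepsilon$ and occurs in no such instance.}

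\medskip
The obstructions above use the Lipschitz continuity of the kernel. Our last example shows that dropping it does not rescue all contractions.

\head{Example 3.1.} {\it There is a strict contraction $N$ of $\ell_\infty^{36}$ such that no strictly monotone $g$, continuous or not, satisfies $\ip{\Delta g}{\Delta f}\ge0$ for $f=I-N$.}

\smallskip
Let $(L\phi)_k=2\phi_k-\phi_{k-1}-\phi_{k+1}$ be the Laplacian of the cycle $\mathbb Z_9$, and let $L^+$ be its pseudoinverse. For each of the $36$ pairs $i<j$, put $\phi^{ij}=L^+(\mathbf 1_i-\mathbf 1_j)$. This function has mean zero and is affine on both arcs between $i$ and $j$. So $\phi_i^{ij}=-\phi_j^{ij}=:h>0$. On an arc with $d$ edges, the absolute values at the interior vertices sum to
$$h\sum_{l=1}^{d-1}|1-2l/d|\ge(d/2-1)h.$$
Hence $\sum_{k\ne i,j}|\phi_k^{ij}|\ge5h/2$. Define $u^{ij}\in\mathbb R^9$ by $u_i^{ij}=1$, $u_j^{ij}=-1$, and $u_k^{ij}=-0.9\,\mathrm{sign}\,\phi_k^{ij}$ for the other $k$. Then $\ip{u^{ij}}{\phi^{ij}}\le2h-2.25h<0$.

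Put $x_k=(u_k^{ij})_{i<j}\in\mathbb R^{36}$ and $y_k=-\sum_lL_{kl}^+x_l$. The coordinate $(i,j)$ of $x_i-x_j$ equals $2$, and its other coordinates have modulus at most $1.9$. The coordinate $(i,j)$ of $y_i-y_j$ equals $-\ip{u^{ij}}{\phi^{ij}}>0$. So for small $\varepsilon>0$, the mapping $x_k\mapsto x_k-\varepsilon y_k$ is a strict contraction in the maximum norm. Extend it to $N$ coordinate by coordinate, using McShane's theorem [19] that real Lipschitz functions extend with the same constant.

Then $f(x_k)=\varepsilon y_k$ and $(Ly)_k=-x_k+\frac19\sum_lx_l$. Summation by parts gives, for every $g$,
$$\sum_{k\in\mathbb Z_9}\ip{g(x_{k+1})-g(x_k)}{f(x_{k+1})-f(x_k)}=-\frac\varepsilon9\sum_{k<l}\ip{g(x_k)-g(x_l)}{x_k-x_l}.$$
The right side is negative when $g$ is strictly monotone, which proves the claim.

\head{Remark 3.1.} Two questions remain open here. We do not know whether the criterion of Theorem 3.1 can be restricted to networks of some bounded size; we have shown only that size two is insufficient. We also do not know whether a finite obstruction like that of Example 3.1 exists for every norm that does not come from an inner product.

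\bigskip
\noindent{\bf References}
\begin{enumerate}
\item Stampacchia, G: Formes bilin\'eaires coercitives sur les ensembles convexes. C. R. Acad. Sci. Paris {\bf 258}, 4413--4416 (1964)
\item Bensoussan, A, Goursat, M, Lions, JL: Contr\^ole impulsionnel et in\'equations quasi-variationnelles stationnaires. C. R. Acad. Sci. Paris {\bf 276}, 1279--1284 (1973)
\item Noor, MA: General variational inequalities. Appl. Math. Lett. {\bf 1}, 119--122 (1988)
\item Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms {\bf 59}, 301--323 (2012)
\item Kazmi, KR: Split general quasi-variational inequality problem. arXiv:1308.2750 (2013)
\item Ballantine, CS, Johnson, CR: Accretive matrix products. Linear Multilinear Algebra {\bf 3}, 169--185 (1975)
\item Adly, S, Cojocaru, MG, Le, BK: State-dependent sweeping processes: asymptotic behavior and algorithmic approaches. J. Optim. Theory Appl. {\bf 202}, 932--948 (2024)
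\item B\`ui, MN, Combettes, PL: Warped proximal iterations for monotone inclusions. J. Math. Anal. Appl. {\bf 491}, 124315 (2020)
\item Le, BK, Mazgouri, Z, Th\'era, M: Monotonicity of pairs of operators and generalized inertial proximal method. arXiv:2601.12738 (2026)
\item Giselsson, P, Moursi, WM: On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165
\item Qu, H, Wu, Y, Chaffey, T: Splitting compositions of monotone operators. arXiv:2610.39480 (2026)
\item Connelly, R, Demaine, ED, Rote, G: Straightening polygonal arcs and convexifying polygonal cycles. Discrete Comput. Geom. {\bf 30}, 205--239 (2003)
\item M\"uller, S, \v Sver\'ak, V: Convex integration for Lipschitz mappings and counterexamples to regularity. Ann. of Math. {\bf 157}, 715--742 (2003)
\item Burago, D, Kleiner, B: Separated nets in Euclidean space and Jacobians of biLipschitz maps. Geom. Funct. Anal. {\bf 8}, 273--282 (1998)
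\item McMullen, CT: Lipschitz maps and nets in Euclidean space. Geom. Funct. Anal. {\bf 8}, 304--314 (1998)
\item Zarantonello, EH: Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, Madison, 1960
\item Amir, D: Characterizations of Inner Product Spaces. Birkh\"auser, Basel, 1986
\item Hadamard, J: Sur les transformations ponctuelles. Bull. Soc. Math. France {\bf 34}, 71--84 (1906)
\item McShane, EJ: Extension of range of functions. Bull. Amer. Math. Soc. {\bf 40}, 837--842 (1934)
\end{enumerate}

\end{document}
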